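# A Radially Weighted Forward Regression Method for Exhaustive Dimension Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-moment methods for sufficient dimension reduction, such as principal square response forward regression (PSRFR), identify their target only under an assumption on the eigenvalues of a candidate matrix. This paper removes that assumption for elliptical predictors by letting the weights depend on the Mahalanobis radius and on the directions already found. The estimator runs in polynomial time and does not require the scatter matrix, the link or the structural dimension to be known. For multivariate $t$ predictors with any degrees of freedom, it recovers the whole central subspace of every continuous regression with additive error, with mean squared error $O(p/n)$. For normal predictors, the same task is believed to require arbitrarily high powers of $p$. We also find the exact boundary between these cases. The bound holds for all continuous regressions with normal errors if and only if $\sum s^{-2}$ diverges over the support of the limiting radial distribution.

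## 1 Introduction

A regression with many predictors is often manageable because the response depends on only a few linear combinations of them. Sufficient dimension reduction seeks these combinations without modelling the link. Following Li (1991), consider

$$Y=g(B^\top X,\varepsilon),\tag{1}$$

where $X\in\mathbb R^p$, $B$ is a $p\times k$ matrix, $g$ is unknown, and $\varepsilon$ is independent of $X$. We take $\mathrm{Span}(B)$ to be the central subspace, the smallest subspace for which (1) holds (Cook, 1998). A method is called exhaustive if it recovers all of this subspace.

Among inverse regression methods, sliced inverse regression (Li, 1991) attains squared error of order $p/n$, provided that its candidate matrix covers the central subspace (Lin et al., 2021). Luo et al. (2009) and Luo (2018) adapted second-order methods to elliptical predictors. Contour regression (Li et al., 2005) and the Fourier method (Zhu and Zeng, 2006) are exhaustive under mild conditions, but their guarantees concern fixed $p$.

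Among forward regression methods, principal Hessian directions (Li, 1992) weight $XX^\top$ by the response. The PSRFR method of Li, Wang, Gao and Ng (2024) weights it by $Y^2$. Their Theorems 1 and 2 give identification and root-$n$ consistency for elliptical predictors. They require fixed $p$, known dimension, finite moments, and an ordering assumption under which every relevant direction has a larger weighted second moment than every irrelevant one.

When $p$ grows, such assumptions reflect a computational obstacle. For normal predictors, there are smooth links for which low-degree polynomial methods need $p^{\ell/2}$ observations, with $\ell$ arbitrarily large (Damian et al., 2024, 2025). The sharp linear thresholds of Krzakala et al. (2026) presuppose a second-order signal. For spherical predictors with known scatter, Joshi et al. (2025) and Latourelle-Vigeant and Misiakiewicz (2026) express the required sample size through the harmonic coefficients of the given model. Linear sample size is known for special links, such as polynomials and piecewise linear functions (Chen and Meka, 2020; Damian et al., 2025). It is also known after a generic perturbation of the model (Cornacchia et al., 2025; Damian et al., 2025).

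This paper studies a radially weighted forward regression (RWFR) estimator. We prove that, when the radius of $X$ varies enough, every continuous regression with additive error can be estimated exhaustively from $O(p)$ observations in polynomial time, with no exceptional links. We also determine exactly how much variation is needed. To our knowledge, both results are new.

The algorithm is assembled from known ideas. Sequential conditioning and a trace argument appear in Chen and Meka (2020), and kernels on an augmented response in Damian et al. (2025). Joshi et al. (2025) and Latourelle-Vigeant and Misiakiewicz (2026) treat the radius as part of the response.

Section 2 defines the estimator and states its properties. Section 3 gives examples, and Section 4 concludes. The proofs are in the Appendix.

## 2 Proposed Methodology

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The orthogonal projection onto a subspace $\mathcal S$ is $P_{\mathcal S}$, and $\Pi_{\mathcal S}=I_p-P_{\mathcal S}$.

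### 2.1 RWFR Estimator

As in Li et al. (2024), the predictor is elliptical with centre zero. No moments are assumed.

**Assumption 1.** We have $p>2k$ and $X=\xi\Sigma^{1/2}U$, where $\Sigma$ is positive definite and $U$ is uniform on the sphere of radius $\sqrt p$. The radius $\xi>0$ is independent of $U$, and its law $\nu_p$ gives positive mass to every open interval in $(0,\infty)$.

We normalize $B^\top\Sigma B=I_k$ and put $\mathcal B=\mathrm{Span}(\Sigma^{1/2}B)$. The link is described by the laws $F_x$ of $g(x,\varepsilon)$, $x\in\mathbb R^k$.

In the standardized scale, PSRFR uses the matrix

$$\mathrm E(Y^2\xi^2UU^\top).\tag{2}$$

We replace its single weight by a family of weights. For a subspace $\mathcal S$ of dimension $j<p$, define

$$W_{\mathcal S}=(Y,\ \log\xi,\ P_{\mathcal S}U),\qquad
Q_{\mathcal S}=\Big(\Pi_{\mathcal S}U,\ \ \Pi_{\mathcal S}UU^\top\Pi_{\mathcal S}-\frac{|\Pi_{\mathcal S}U|^2}{p-j}\Pi_{\mathcal S}\Big).$$

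Thus $Q_{\mathcal S}$ is a $p\times(p+1)$ matrix. With primes denoting an independent copy, let

$$\Lambda(\mathcal S)=\mathrm E\big\{\exp(-|W_{\mathcal S}-W'_{\mathcal S}|^2/2)\,Q_{\mathcal S}Q_{\mathcal S}'^\top\big\}.$$

This matrix is positive semidefinite and vanishes on $\mathcal S$. We call a subspace $\mathcal S\subseteq\mathcal B$ *terminal* if $\Lambda(\mathcal S)=0$.

**Lemma 1.** *Under Assumption 1, $\mathcal B$ is terminal. If $\mathcal T$ is terminal and $\mathcal S\subseteq\mathcal T$, then $\mathcal T^\perp$ lies in an eigenspace of $\Lambda(\mathcal S)$ whose eigenvalue is at most $\{k/(p-k)\}^2\|\Lambda(\mathcal S)\|$.*

The proof is in Appendix A.1. The lemma suggests starting from $\{0\}$ and repeatedly adjoining a leading eigenvector of $\Lambda(\mathcal S)$. The sample version, for $n\ge4p$, is as follows.

**Algorithm 1 (RWFR).**

1. Split the sample into disjoint blocks $I_0,I_1,\ldots$ of sizes $n_j=\lfloor n/2^{j+1}\rfloor$. Compute the estimator of Tyler (1987), which solves
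$$\hat\Sigma=\frac p{n_0}\sum_{i\in I_0}\frac{X_iX_i^\top}{X_i^\top\hat\Sigma^{-1}X_i}.$$
2. Put $\hat\xi_i=|\hat\Sigma^{-1/2}X_i|/\sqrt p$, $\hat U_i=\hat\Sigma^{-1/2}X_i/\hat\xi_i$ and $\hat{\mathcal S}_0=\{0\}$.
3. For $j=1,\ldots,p$, form $\hat W_i$ and $\hat Q_i$ from $(Y_i,\hat\xi_i,\hat U_i)$ and $\hat{\mathcal S}_{j-1}$, and compute
$$\hat\Lambda_j=n_j^{-2}\sum_{i,l\in I_j}\exp(-|\hat W_i-\hat W_l|^2/2)\,\hat Q_i\hat Q_l^\top.$$
Stop if $I_j$ is empty or $\|\hat\Lambda_j\|\le\sqrt{p/n}$. Otherwise adjoin a leading unit eigenvector $\hat v_j$ to obtain $\hat{\mathcal S}_j$.
4. Return the number $\hat k$ of adjoined vectors and $\hat B=\hat\Sigma^{-1/2}(\hat v_1,\ldots,\hat v_{\hat k})$.

Each pass through Step 3 costs $O(n^2p)$ operations. Tyler's fixed-point iteration computes Step 1 efficiently (Lau and Ramachandran, 2025).

**Remark 1.** We compare with PSRFR in the standardized scale because its unstandardized form needs a further hypothesis. The matrix $\Sigma^{-1}\mathrm E(Y^2XX^\top)\Sigma^{-1}$ has the form $BDB^\top+t\Sigma^{-1}$ with $t>0$. Its eigenvectors can therefore span $\mathrm{Span}(B)$ only if that space is invariant under $\Sigma$. For example, let $X$ be bivariate normal with unit variances and correlation $1/2$, and let $Y=X_1$. The matrix equals $\frac13\begin{pmatrix}10&-2\\-2&4\end{pmatrix}$. The ordering assumption holds, but $(1,0)^\top$ is not an eigenvector.

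### 2.2 Asymptotic Properties

Exhaustiveness will follow from any one of three qualitative conditions. None involves an eigenvalue or the radial law.

**Assumption 2.** At least one of the following holds.

- **(a)** $F_x=K_{f(x)}$, where $f:\mathbb R^k\to\Theta\subseteq\mathbb R^d$ is continuous and the mixture $\int K_\theta\,\mu(d\theta)$ determines the probability measure $\mu$.
- **(b)** The map $x\mapsto F_x$ is weakly continuous, and $\int F_z\,\mu(dz)=F_x$ implies $F_z=F_x$ for $\mu$-almost every $z$.
- **(c)** There are a basis $\gamma_1,\ldots,\gamma_k$ of $\mathbb R^k$ and functions $T_1,\ldots,T_k$ such that $\int|T_j|\,dF_x$ grows at most polynomially in $x$. Each $\int T_j\,dF_x$ is a function of $\gamma_1^\top x,\ldots,\gamma_j^\top x$, but is not almost everywhere a function of the first $j-1$ of them.

**Theorem 1.** *Under model (1) and Assumption 1, the following hold.*

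1. *There is a smallest terminal subspace $\mathcal S_*$, and the population iteration reaches it in $\dim\mathcal S_*$ steps. In the basis $\Sigma^{1/2}B$, this subspace depends only on $(F_x)$.*
2. *If the matrix (2) exists, $\mathcal S_*$ contains all its eigenvectors whose eigenvalue differs from the common eigenvalue on $\mathcal B^\perp$.*
3. *Under Assumption 2, $\mathcal S_*=\mathcal B$.*

The proof is in Appendix A.2. By part 2, RWFR finds every direction that standardized PSRFR identifies under the ordering assumption. Part 3 gives the whole central subspace without that assumption.

We now let $p$ vary, keeping $k$ and $(F_x)$ fixed. The matrices $\Sigma$ and $B$ are arbitrary subject to their normalization.

**Assumption 3.** The laws $\nu_p$ converge weakly to a probability measure $\nu$ on $(0,\infty)$, whose support in $(0,\infty)$ is $\mathcal D$.

The decisive condition is

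$$\sum_{s\in\mathcal D}s^{-2}=\infty,\tag{3}$$

which is automatic if $\mathcal D$ has a finite limit point. We measure error by

$$L=\big\|P_{\mathrm{Span}(\Sigma^{1/2}\hat B)}-P_{\mathcal S_*}\big\|^2.$$

This loss equals one when the dimensions differ. Otherwise it bounds one minus the standardized trace correlation.

**Theorem 2.** *Let model (1) and Assumptions 1 and 3 hold. Suppose that either*

- *(i) $\mathcal D$ has a limit point in $(0,\infty)$, the link being arbitrary; or*
- *(ii) condition (3) and Assumption 2(a) hold.*

*Then there is a constant $C$, depending only on $k$, $(F_x)$ and the sequence $(\nu_p)$, such that*

$$\Pr(\hat k\ne\dim\mathcal S_*)\le\mathrm E(L)\le C\,\frac pn\tag{4}$$

*for all $p>2k$, $n\ge4p$, $\Sigma$ and $B$. For fixed $p$, (4) holds under Assumption 1 alone, with $C$ allowed to depend on $p$.*

The proof is in Appendix A.3. The last statement gives root-$n$ consistency without moments and with unknown structural dimension.

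**Remark 2.** The order $p/n$ cannot be improved in general. Let $Y=f(B^\top X)+\varepsilon$ with Lipschitz $f$ and standard normal $\varepsilon$, and suppose that $\Sigma=I_p$ and $\sup_p\mathrm E\xi^2<\infty$. Replace the first column of $(I_k,0)^\top$ by $(\sqrt{1-a^2},0,\ldots,0,aw^\top)^\top$, where $w\in\{\pm(p-k)^{-1/2}\}^{p-k}$. Neighbouring choices of $w$ have Kullback–Leibler divergence $O(na^2/p)$. With $a^2=cp/n$ for small $c$, Assouad's lemma applied to the first column of $P_{\mathcal B}$ gives a worst-case risk of order at least $p/n$ for every estimator.

The next theorem shows that (3) cannot be weakened.

**Theorem 3.** *Let Assumptions 1 and 3 hold with $k=2$, and suppose that (3) fails. For every integer $\ell\ge2$ there is a bounded continuous $f:\mathbb R^2\to\mathbb R$ such that the model $Y=f(B^\top X)+\varepsilon$, $\varepsilon\sim N(0,1)$, has structural dimension two and the following properties.*

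1. *For $G\sim N(0,I_2)$, every $s\in\mathcal D$ and every polynomial $\pi$ of degree at most $\ell$,*
$$\mathrm E\{\pi(G)\mid f(sG)\}=\mathrm E\pi(G).$$
2. *If $n=Kp$ with $K$ fixed, then $\liminf_{p\to\infty}\Pr(\hat k=0)\ge1-C_0/K$ for an absolute constant $C_0$. Hence (4) fails.*
3. *Let $X_i=\tau_iZ_i$ with independent $\tau_i\sim\nu$ and $Z_i\sim N(0,I_p)$, and let $B$ be uniformly distributed. Let $\mathrm E_0$ refer to the law with the same marginals under which $Z_i$ is independent of $(Y_i,\tau_i)$. If $Dn^{2/(\ell+1)}=o(p)$, then*
$$|\mathrm E\Phi-\mathrm E_0\Phi|\le o(1)\{\mathrm{Var}_0(\Phi)\}^{1/2}$$
*uniformly over polynomials $\Phi$ of degree at most $D$ in $Z_1,\ldots,Z_n$ whose coefficients are square-integrable functions of all the $(Y_i,\tau_i)$.*

The proof is in Appendix A.4. Theorems 2 and 3 show that **RWFR satisfies (4) for all continuous regressions with normal errors if and only if (3) holds**. Part 3 shows that the obstruction affects all low-degree tests. Its extension to all polynomial-time algorithms is conjectural and is not claimed here.

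## 3 Examples

### 3.1 Elliptical distributions

Let $X=\tau\Sigma^{1/2}Z$, where $Z\sim N(0,I_p)$ and $\tau>0$ is independent of $Z$ with a fixed law. Then $\xi=\tau|Z|/\sqrt p$, and Assumptions 1 and 3 hold with $\nu$ the law of $\tau$.

Condition (i) of Theorem 2 holds whenever $\tau$ has a density. This covers the multivariate $t$ distribution with any degrees of freedom, including the Cauchy distribution. Normal distributions and their finite scale mixtures fall under Theorem 3, although Theorem 1 and the fixed-$p$ bound still apply to them.

### 3.2 Regression models

*Additive errors.* Let $Y=f(B^\top X)+\varepsilon$ with continuous $f$. Assumption 2(b) holds for every error law. Indeed, if $f(z)+\varepsilon$ with $z\sim\mu$ has the law of $f(x)+\varepsilon$, then the characteristic function of $f(z)-f(x)$ equals one near zero. Assumption 2(a) holds if the characteristic function of $\varepsilon$ is nonzero on a dense set. Models [N3]–[N5], [NN2] and [NN4] of Li et al. (2024) are of this type. Poisson regression with a continuous mean also satisfies 2(a).

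*Heteroscedastic errors.* The motivating example for PSRFR is $Y=f_1(\beta_1^\top X)+f_2(\beta_2^\top X)\varepsilon$. Suppose that $\varepsilon$ has mean zero and finite positive variance, and that $f_1$ and $|f_2|$ have polynomial growth and are not almost everywhere constant. Then Assumption 2(c) holds with $T_1(y)=y$ and $T_2(y)=y^2$.

*Single-index models.* Every model with $k=1$ satisfies Assumption 2(c), with $T_1$ an indicator. No continuity is needed.

*A model that is not covered.* For $Y=\mathrm{sign}(x_1x_2x_3)$, where $x=B^\top X$, sign symmetry gives $\mathcal S_*=\{0\}$. Thus Assumption 2 cannot simply be deleted from part 3 of Theorem 1.

## 4 Concluding Remarks

In high dimensions the Mahalanobis radius reveals the scale at which each observation probes the link. A continuous regression can hide from first and second moments at a sparse set of scales, but not at a set satisfying (3). This removes the ordering assumption of PSRFR and gives the rate $p/n$. It also gives a consistent estimator of the structural dimension, a question left open by Li et al. (2024).

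The constant in (4) is obtained by compactness and is not uniform over links. Explicit constants, an unknown centre and numerical performance are not studied here.

## A Appendix

### A.1 Proof of Lemma 1

Let $\omega\sim N(0,I_{p+2})$ and $M_\omega=\mathrm E\{\exp(i\omega^\top W_{\mathcal S})Q_{\mathcal S}\}$, with $\omega$ held fixed in this expectation. Then

$$\Lambda(\mathcal S)=\mathrm E_\omega(M_\omega M_\omega^*).\tag{5}$$

By continuity and uniqueness of Fourier transforms,

$$\Lambda(\mathcal S)=0\iff\mathrm E(Q_{\mathcal S}\mid W_{\mathcal S})=0.\tag{6}$$

Given $W_{\mathcal B}$, the vector $\Pi_{\mathcal B}U$ is uniform on a centred sphere in $\mathcal B^\perp$. Hence $\mathcal B$ is terminal.

Let $\mathcal T$ be terminal and $\mathcal S\subseteq\mathcal T$. Write $\Pi_{\mathcal S}U=(P_{\mathcal T}-P_{\mathcal S})U+\Pi_{\mathcal T}U$. The first summand and $W_{\mathcal S}$ are functions of $W_{\mathcal T}$. Conditioning on $W_{\mathcal T}$ and using (6) gives

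$$M_\omega=(a_\omega,\ A_\omega+t_\omega\Pi_{\mathcal T}),\qquad a_\omega=P_{\mathcal T}a_\omega,\qquad A_\omega=P_{\mathcal T}A_\omega P_{\mathcal T}.$$

So $\Lambda(\mathcal S)$ acts on $\mathcal T^\perp$ as the scalar $\mathrm E_\omega|t_\omega|^2$. The square part of $Q_{\mathcal S}$ has trace zero, so $|t_\omega|\le|\mathrm{tr}A_\omega|/(p-k)$. Therefore

$$\mathrm E_\omega|t_\omega|^2\le\frac{k\,\mathrm E_\omega\mathrm{tr}(A_\omega A_\omega^*)}{(p-k)^2}\le\frac{k^2\|\Lambda(\mathcal S)\|}{(p-k)^2}.\qquad\square$$

### A.2 Proof of Theorem 1

Identify $\mathcal B$ with $\mathbb R^k$ through the orthonormal basis $\Sigma^{1/2}B$. Let $V=P_{\mathcal B}U$, so that $B^\top X=\xi V$. For $\mathcal S\subseteq\mathbb R^k$ of dimension $j$, let $m=k-j$ and let $\Pi_0$ project onto $\mathbb R^k\ominus\mathcal S$. Write $v_{\mathcal S}=P_{\mathcal S}v$ and $v_\perp=\Pi_0v$.

The $\mathcal B$-block of $Q_{\mathcal S}$ is $q_p(V)$, where

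$$q_p(v)=\Big(v_\perp,\ v_\perp v_\perp^\top-\frac{p-|v_{\mathcal S}|^2}{p-j}\Pi_0\Big),\qquad
q_\infty(v)=(v_\perp,\ v_\perp v_\perp^\top-\Pi_0).$$

Let $\Gamma_p(\mathcal S)$ be the matrix (5) with $q_p(V)$ in place of $Q_{\mathcal S}$. By Lemma 1 and its proof, $\|\Lambda(\mathcal S)\|=\|\Gamma_p(\mathcal S)\|$. Under Assumption 3, define $\Gamma_\infty$ in the same way, using $q_\infty$, $\xi\sim\nu$ and $V=G\sim N(0,I_k)$.

Write $h_T(x)=\int T\,dF_x$. For $s>0$, consider the property

$$\mathrm E\{h_T(sG)\,\varphi(sG_{\mathcal S})\,q_\infty(G)\}=0\tag{7}$$

for all bounded Borel $T$ and all bounded continuous $\varphi$. The substitution $x=sG$ shows that the left side is real analytic in $s$.

**Lemma 2.** *For finite $p$, $\Gamma_p(\mathcal S)=0$ if and only if (7) holds for all $s>0$. Also, $\Gamma_\infty(\mathcal S)=0$ if and only if (7) holds for all $s\in\mathcal D$.*

*Proof.* As in (6), $\Gamma_p(\mathcal S)=0$ means that $\mathrm E\{q_p(V)\mid Y,\xi,V_{\mathcal S}\}=0$. Equivalently, for all $T$ and $\varphi$, the function

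$$J(s)=\mathrm E\{h_T(sV)\varphi(sV_{\mathcal S})q_p(V)\}$$

vanishes almost everywhere for the law of $\xi$. Since $V$ has a density and dilations act continuously on $L^1$, $J$ is continuous. The condition therefore says that $J$ vanishes on the support of $\xi$. This proves the claim for $p=\infty$.

For finite $p$, the support is $(0,\infty)$. The two parts of $Q_{\mathcal S}$ are homogeneous in $U$, of degrees $l=1$ and $l=2$. Replacing $U$ by a standard normal vector in $\mathbb R^p$ therefore turns the corresponding part of $J(s)$ into a positive multiple of

$$\int_0^\infty J(r/\sqrt p)\,r^{p-1+l}e^{-r^2/(2s^2)}\,dr.$$

By uniqueness of Laplace transforms, these integrals vanish for all $s$ exactly when $J\equiv0$.

After the last $p-k$ normal coordinates are integrated out, the $\mathcal B$-block of $Q_{\mathcal S}$ becomes

$$\Big(G_\perp,\ N-\frac{\mathrm{tr}N}{p-j}\Pi_0\Big),\qquad N=G_\perp G_\perp^\top-\Pi_0.$$

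The linear map applied to $N$ is invertible, because $\mathrm{tr}\,\Pi_0=m<p-j$. This gives the equivalence with (7). $\square$

The next lemma uses the complex-analytic argument behind the Müntz–Szász theorem (Rudin, 1987, Chapter 15).

**Lemma 3.** *Let $h\ge0$ be bounded and continuous on $\mathbb R^m$ and vanish near the origin. Let $G\sim N(0,I_m)$. If*

$$\mathrm E\{h(sG)(|G|^2-m)\}=0\tag{8}$$

*for all $s$ in a set $\mathcal D\subseteq(0,\infty)$ satisfying (3), then $h\equiv0$.*

*Proof.* For small $s$, the factor $|G|^2-m$ is positive wherever $h(sG)\ne0$. It thus suffices to have (8) for arbitrarily small $s$. This is immediate if $\mathcal D$ accumulates at zero.

Otherwise consider

$$\Psi(z)=\int h(y)(z|y|^2-m)e^{-z|y|^2/2}\,dy,\qquad\mathrm{Re}\,z>0.$$

This function is analytic, and (8) is equivalent to $\Psi(s^{-2})=0$. If $\mathcal D$ has a limit point in $(0,\infty)$, then $\Psi\equiv0$.

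In the remaining case, $\Psi$ has zeros $z_i\downarrow0$ with $\sum z_i=\infty$. We have $|\Psi(z)|\le C|z|(\mathrm{Re}\,z)^{-m/2-1}$, and $\mathrm{Re}\,z>|z|^2/2$ on the disc $|z-1|<1$. Hence $z^{m+1}\Psi(z)$ is bounded on that disc. The zeros of a nonzero bounded analytic function there satisfy the Blaschke condition $\sum(1-|z_i-1|)<\infty$. So again $\Psi\equiv0$. $\square$

**Part 1.** Suppose that the current subspace $\mathcal S$ lies in every terminal subspace and that $\Lambda(\mathcal S)\ne0$. A leading eigenvector is orthogonal to $\mathcal S$. By Lemma 1 and $p>2k$, it also lies in every terminal subspace. Starting from $\{0\}$, the iteration therefore gains one dimension at each step and ends at a terminal subspace contained in all the others. By Lemma 2, this subspace depends only on $(F_x)$.

**Part 2.** Apply (6) to $\mathcal S_*$. It gives $\mathrm E(Y^2\xi^2UU^\top)v=tv$ for all $v\perp\mathcal S_*$, with a single constant $t$. Since $\mathcal B^\perp\subseteq\mathcal S_*^\perp$, this is the eigenvalue on $\mathcal B^\perp$. Every eigenvector with another eigenvalue lies in $\mathcal S_*$.

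**Part 3.** Suppose that a proper subspace $\mathcal S$ of $\mathbb R^k$ satisfies (7) for all $s$. Taking the trace of the square part gives

$$\mathrm E\{h_T(sG)\varphi(sG_{\mathcal S})(|G_\perp|^2-m)\}=0.\tag{9}$$

We derive a contradiction in each case.

*Case (a).* Here we use (9) only for $s$ in a set satisfying (3). For $\varphi\ge0$, weight the law of $f(sG)$ first by $\varphi(sG_{\mathcal S})|G_\perp|^2$ and then by $m\varphi(sG_{\mathcal S})$. The two measures have equal mass, and by (9) they give the same mixture of the $K_\theta$. They are therefore equal.

Thus (9) holds with $\psi\circ f$ in place of $h_T$, for every bounded continuous $\psi$. Since $\varphi$ is arbitrary and $f$ is continuous,

$$\mathrm E\big[\psi\{f(x+sG_\perp)\}(|G_\perp|^2-m)\big]=0\qquad\text{for every }x\in\mathcal S.$$

Fix $x$ and $a>0$, and take $\psi(\theta)=\min\{1,(|\theta-f(x)|-a)_+\}$. The function $y\mapsto\psi\{f(x+y)\}$ vanishes near zero, so Lemma 3 shows that it vanishes for all $y\perp\mathcal S$. Letting $a\downarrow0$ gives $f(x+y)=f(x)$. This contradicts the minimality of $\mathrm{Span}(B)$.

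*Case (b).* For bounded continuous $T$, the function $h_T$ is continuous. Hence (9) gives, for every $x\in\mathcal S$,

$$s\frac d{ds}\mathrm Eh_T(x+sG_\perp)=\mathrm E\{h_T(x+sG_\perp)(|G_\perp|^2-m)\}=0.$$

Letting $s\downarrow0$ yields $\mathrm EF_{x+G_\perp}=F_x$. By 2(b) and continuity, $F_{x+y}=F_x$ for all $y\perp\mathcal S$. This again contradicts minimality.

*Case (c).* Let $r$ be the first index with $\gamma_r\notin\mathcal S$, and put $e=\Pi_0\gamma_r/|\Pi_0\gamma_r|$. By truncation, (7) extends to $T_r$. For $x\in\mathcal S$ and $y\perp\mathcal S$, the value $h_{T_r}(x+y)$ depends on $y$ only through $e^\top y$.

Put $H_x(t)=h_{T_r}(x+te)$ and let $G_1\sim N(0,1)$. By (7) and (9), for almost every $x$,

$$\mathrm E\{H_x(sG_1)G_1\}=\mathrm E\{H_x(sG_1)(G_1^2-1)\}=0$$

for all rational $s>0$, and hence for all $s>0$. By uniqueness of Laplace transforms, the first identity forces the odd part of $H_x$ to vanish almost everywhere. The second makes $\mathrm EH_x(sG_1)$ constant in $s$, so the even part is almost everywhere constant.

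Since $\gamma_1,\ldots,\gamma_{r-1}\in\mathcal S$ and $\gamma_r^\top e\ne0$, the function $h_{T_r}$ is almost everywhere a function of its first $r-1$ indices. This contradicts 2(c). $\square$

### A.3 Proof of Theorem 2

Put $k_*=\dim\mathcal S_*$. Since $L\le1$, we may assume that $n/p$ exceeds a large constant.

**Step 1: a signal bound uniform in $p$.** We claim that

$$\|\Lambda(\mathcal S)\|\ge\lambda_*>0\qquad\text{for all }p>2k\text{ and all }\mathcal S\subsetneq\mathcal S_*.\tag{10}$$

The pairs $(p,\mathcal S)$, with $p=\infty$ included, form a compact space. On this space $\Gamma_p(\mathcal S)$ never vanishes:

- For finite $p$, this follows from the minimality of $\mathcal S_*$.
- Under (i), $\Gamma_\infty(\mathcal S)=0$ would give (7) on $\mathcal D$, and hence for all $s$ by analyticity. Then $\mathcal S$ would be terminal.
- Under (ii), $\Gamma_\infty(\mathcal S)=0$ is excluded by Lemma 2 and Case (a) above.

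It remains to check continuity. For fixed $\omega=(\omega_1,\omega_2,\omega_3)\in\mathbb R^{k+2}$, the Fourier coefficient defining $\Gamma_p$ is

$$\iint h(sv)\,s^{i\omega_2}e^{i\omega_3^\top v_{\mathcal S}}\,q_p(v)\phi_p(v)\,dv\,\nu_p(ds),$$

where $h(x)=\int e^{i\omega_1y}F_x(dy)$ and $\phi_p$ is the density of $V$. This coefficient is bounded uniformly in $(\omega,p,\mathcal S)$. For fixed $\omega$, it is Lipschitz in $P_{\mathcal S}$ uniformly in $p$.

By Scheffé's lemma and $\mathrm E|V|^2=k$, we have $\int(1+|v|^2)|\phi_p-\phi_\infty|\,dv\to0$. Also $\|q_p(v)-q_\infty(v)\|\le C(1+|v|^2)/p$. The inner integral thus converges uniformly in $s$ to a bounded continuous function of $s$. Assumption 3 and dominated convergence in $\omega$ now give continuity, which proves (10).

For fixed $p$, only continuity in $\mathcal S$ is needed, so Assumption 1 suffices.

**Step 2: standardization.** We use Theorem 1.1 of Lau and Ramachandran (2025). For $N$ observations from any centred elliptical law with $\xi>0$, a scalar multiple of Tyler's estimator satisfies

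$$\Pr\big(\|\Sigma^{1/2}\hat\Sigma^{-1}\Sigma^{1/2}-I_p\|>a\big)\le e^{-ca^2N},\qquad C\sqrt{p/N}\le a\le c,$$

with absolute constants $c$ and $C$. The scalar does not affect the estimated subspace, because it only translates $\log\hat\xi_i$.

Write $\hat\Sigma^{-1/2}\Sigma^{1/2}=OA$, with $O$ orthogonal and $A$ positive definite. Step 3 of the algorithm is rotation equivariant, so we may take $O=I_p$. With $\eta=\|A-I_p\|$, the tail bound gives

$$\mathrm E\min(\eta,1)^4\le C(p/n)^2.$$

In particular, $\Pr(\eta>1/2)\le C(p/n)^2$. All expectations below are restricted to the event $\eta\le1/2$.

For an observation outside $I_0$, we have $\hat U=AU/a$ and $\hat\xi=a\xi$, where $a=|AU|/\sqrt p\in[1-\eta,1+\eta]$. Given $A$, for every unit vector $v$, the variable $v^\top\hat U$ is therefore sub-Gaussian with an absolute constant, and

$$\mathrm E\{v^\top(\hat U-U)\}^2\le C\eta^2.\tag{11}$$

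**Step 3: one iteration.** Run the first $k_*+1$ iterations without the stopping rule, always choosing $\hat v_j\perp\hat{\mathcal S}_{j-1}$. Put

$$e_0=0,\qquad e_j^2=\sum_{l\le j}|\Pi_{\mathcal S_*}\hat v_l|^2.$$

Fix $j\le k_*+1$ and condition on $I_0,\ldots,I_{j-1}$. There is a subspace $\mathcal S\subseteq\mathcal S_*$ of dimension $j-1$ with $\|P_{\hat{\mathcal S}_{j-1}}-P_{\mathcal S}\|\le e_{j-1}$. If $e_{j-1}<1$, take the projection of $\hat{\mathcal S}_{j-1}$ onto $\mathcal S_*$. Otherwise any choice works.

Let $W$, $Q$ and $M_\omega$ correspond to $\mathcal S$, and put $b=\eta+e_{j-1}$. Both projections have rank at most $k$, and $|\Pi_{\mathcal S}U|^2=p-|P_{\mathcal S}U|^2$. Hence (11) and the Cauchy–Schwarz inequality give, for unit vectors $u$ and $v$,

$$\mathrm E|\hat W-W|^2\le Cb^2,\qquad \mathrm E|u^*(\hat Q-Q)v|\le Cb,\qquad \mathrm E|u^*Qv|^2\le C.$$

Consequently $\tilde M_\omega=\mathrm E(e^{i\omega^\top\hat W}\hat Q)$ satisfies

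$$\|\tilde M_\omega-M_\omega\|^2\le Cb^2+C\,\mathrm E|\omega^\top(\hat W-W)|^2.$$

Averaging over $\omega$ gives $\mathrm E_\omega\|\tilde M_\omega-M_\omega\|^2\le Cb^2$.

Let $\hat M_\omega=n_j^{-1}\sum_{l\in I_j}e^{i\omega^\top\hat W_l}\hat Q_l$. Its summands are conditionally independent, and their bilinear forms in unit vectors are sub-exponential with an absolute constant. Bernstein's inequality and a union bound over $1/4$-nets of the two unit spheres (Vershynin, 2018) give

$$\Pr\Big\{\|\hat M_\omega-\tilde M_\omega\|>C\Big(\sqrt{\frac{p+t}{n_j}}+\frac{p+t}{n_j}\Big)\Big\}\le2e^{-t},\qquad t>0,$$

for every $\omega$. Define $\Delta_j^2=\mathrm E_\omega\|\hat M_\omega-M_\omega\|^2$. Integrating the tail bound and applying Jensen's inequality yields

$$\mathrm E(\Delta_j^4\mid I_0,\ldots,I_{j-1})\le C\{(p/n)^2+\eta^4+e_{j-1}^4\}.\tag{12}$$

This constant depends only on $k$. Since $\hat\Lambda_j=\mathrm E_\omega(\hat M_\omega\hat M_\omega^*)$, we also have

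$$\|\hat\Lambda_j-\Lambda(\mathcal S)\|\le C\Delta_j+\Delta_j^2,\qquad
\|\hat\Lambda_j\|^{1/2}\le\|\Lambda(\mathcal S)\|^{1/2}+\Delta_j.\tag{13}$$

Now let $j\le k_*$. By Lemma 1 and (10), $\Lambda(\mathcal S)$ acts on $\mathcal S_*^\perp$ as a scalar $\lambda_0$ with

$$\|\Lambda(\mathcal S)\|-\lambda_0\ge\{1-k^2/(k+1)^2\}\lambda_*.$$

Projecting the eigenvector equation onto $\mathcal S_*^\perp$ gives

$$(\|\hat\Lambda_j\|-\lambda_0)\,\Pi_{\mathcal S_*}\hat v_j=\Pi_{\mathcal S_*}\{\hat\Lambda_j-\Lambda(\mathcal S)\}\hat v_j.$$

Thus $|\Pi_{\mathcal S_*}\hat v_j|\le C\Delta_j$ when $\Delta_j$ is below a small constant. The same bound is trivial otherwise. By induction using (12),

$$\mathrm Ee_{k_*}^4+\sum_{j\le k_*+1}\mathrm E\Delta_j^4\le C(p/n)^2.$$

**Step 4: the stopping rule.** By (10) and (13), stopping at some $j\le k_*$ forces $\Delta_j$ above a positive constant. This has probability at most $C(p/n)^2$.

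At $j=k_*+1$ we have $\mathcal S=\mathcal S_*$, so $\Lambda(\mathcal S)=0$. Failure to stop then forces $\Delta_j^4>p/n$, which has probability at most $Cp/n$.

On the remaining event, $\mathrm{Span}(\Sigma^{1/2}\hat B)=A\hat{\mathcal S}_{k_*}$, so $L\le C(e_{k_*}+\eta)^2$. Taking expectations proves (4). $\square$

### A.4 Proof of Theorem 3

**Construction.** List the numbers $s^{-2}$, $s\in\mathcal D$, as $z_1,z_2,\ldots$. Their sum is finite, so

$$H(z)=\frac1{1+z}\prod_i\Big(\frac{z-z_i}{z+z_i}\Big)^\ell$$

belongs to the Hardy space $H^2$ of the right half-plane. By the Paley–Wiener theorem, $H$ is the Laplace transform of a real function $b\in L^2(0,\infty)$.

The function $H$ is analytic at infinity, with $zH(z)\to1$. Termwise inversion of its Laurent series shows that $b$ is the restriction of an entire function with $b(0)=1$. Moreover, $zH(z)-1$ also belongs to the Hardy space, so $b'\in L^2$ and $b$ is bounded. The zeros of $H$ give

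$$\int_0^\infty b(w)q(w)e^{-z_iw}\,dw=0\qquad\text{for every polynomial }q\text{ of degree less than }\ell.\tag{14}$$

For $y>0$ and $u\ge0$, define

$$a_y(u)=\int_0^{(u-y)_+}\frac{b(w)}{w+y}\,dw.$$

For $u>y$,

$$\partial_ya_y(u)=-\frac{b(u-y)}u-\int_0^{u-y}\frac{b(w)}{(w+y)^2}\,dw.$$

Choose $w_0>0$ with $b\ge1/2$ on $[0,w_0]$. If $y<u\le y+w_0$, then $a_y(u)>0$ and $\partial_ya_y(u)<0$. If $u>y+w_0$, then

$$a_y(u)\ge\frac12\log\Big(1+\frac{w_0}y\Big)-\int_{w_0}^\infty\frac{|b(w)|}w\,dw,\qquad
\partial_ya_y(u)\le\frac{2\|b\|_\infty}{w_0}-\frac12\Big(\frac1y-\frac1{y+w_0}\Big).$$

Hence there is $y_0>0$ such that $a_y(u)>0$ and $\partial_ya_y(u)<0$ whenever $y\le2y_0$ and $u>y$. Put $c^{-1}=\int_0^\infty|b(w)|/(w+y_0)\,dw$. Then $0\le ca_y\le1$ for $y\in[y_0,2y_0]$.

Let $\chi$ be the continuous triangular wave with range $[0,1]$ and period $2\pi/(\ell+1)$. In polar coordinates $(r,\vartheta)$, define

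$$f(r,\vartheta)=\int_{y_0}^{2y_0}\mathbf 1\{ca_y(r^2/2)>\chi(\vartheta)\}\,dy.$$

This function is bounded and nonconstant, and it vanishes near the origin. At any other point, the indicator is locally constant in $(r,\vartheta)$ for all but at most two values of $y$. So $f$ is continuous by dominated convergence.

The function $f$ is invariant under rotation by $2\pi/(\ell+1)$. If it depended on only one linear form, it would also depend only on a linearly independent one, and would be constant. The structural dimension is therefore two.

**Part 1.** For $0\le t<y_0$ and $y=y_0+t$, monotonicity gives

$$\{f>t\}=\{ca_y(r^2/2)>\chi(\vartheta)\}.$$

Let the polynomial $\pi$ have degree at most $\ell$, with $\mathrm E\pi(G)=0$. Its average over the $\ell+1$ rotations is a polynomial $\bar\pi$ in $|G|^2/2$ of degree at most $\ell/2$. The variable $|G|^2/2$ is standard exponential, and $\bar\pi$ has mean zero. Hence

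$$\int_v^\infty\bar\pi(w)e^{-w}\,dw=v\,q(v)e^{-v}$$

for a polynomial $q$ of degree less than $\ell/2$.

The variable $\chi(\vartheta)$ is uniform on $[0,1]$ and independent of $|G|$. Also $a_y'(u)=b(u-y)/u$ for $u>y$. With $z=s^{-2}$, integration by parts gives

$$\mathrm E[\mathbf 1\{f(sG)>t\}\pi(G)]=c\int_0^\infty a_y(v/z)\bar\pi(v)e^{-v}\,dv=cz\int_y^\infty b(u-y)q(zu)e^{-zu}\,du.$$

This is zero by (14). The events $\{f(sG)>t\}$ are nested and generate the $\sigma$-field of $f(sG)$, which proves part 1.

**Part 2.** By part 1, (7) holds for $\mathcal S=\{0\}$ and all $s\in\mathcal D$. Thus $\Gamma_\infty(\{0\})=0$. The continuity established in Appendix A.3 gives $\|\Lambda(\{0\})\|\to0$.

Inequalities (12) and (13) with $j=1$ do not use (10). For $n=Kp$ and large $p$, they give

$$\Pr(\|\hat\Lambda_1\|>K^{-1/2})\le\Pr(\eta>1/2)+\Pr(\eta\le1/2,\ \Delta_1>K^{-1/4}/2)\le C_0/K.$$

By Theorem 1, $\mathcal S_*=\mathcal B$. Hence $L=1$ when $\hat k=0$, and (4) fails for large $K$.

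**Part 3.** We use the standard Hermite calculation, as in Damian et al. (2024, 2025). Let $\zeta_j$ be the conditional expectation, given $(Y,\tau)$, of the normalized Hermite tensor of order $j$ in $B^\top Z$. By part 1, $\zeta_j=0$ for $1\le j\le\ell$. By Jensen's inequality, $\mathrm E|\zeta_j|^2\le j+1\le2^j$.

Expand $\Phi$ in Hermite polynomials and apply the Cauchy–Schwarz inequality. With $B'$ an independent copy of $B$,

$$\frac{|\mathrm E\Phi-\mathrm E_0\Phi|^2}{\mathrm{Var}_0(\Phi)}\le\sum_{1\le j_1+\cdots+j_n\le D}\mathrm E_{B,B'}\prod_{i=1}^n\mathrm E\big\langle\zeta_{j_i},(B^\top B')^{\otimes j_i}\zeta_{j_i}\big\rangle.$$

In a nonzero term, every positive $j_i$ exceeds $\ell$. There are therefore at most $2^dn^{d/(\ell+1)}$ nonzero terms of total degree $d$. Each is at most

$$2^d\,\mathrm E\|B^\top B'\|^d\le(Cd/p)^{d/2},$$

because each entry of $B^\top B'$ is distributed as a coordinate of a uniform unit vector. The sum is bounded by

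$$\sum_{d\ge1}\big\{C'Dn^{2/(\ell+1)}/p\big\}^{d/2}=o(1).\qquad\square$$
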